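# Liner fleet deployment and speed optimization with many ship types: optimal mixing patterns and a randomized exact algorithm with linear exponent

Claude

*Autonomous unpublished manuscript*

A liner company operating $m$ ship types under sulfur and carbon emission regulations must choose the ships and the speeds on each of its $|R|$ routes. Zhuge et al. (2026) formulated this problem as a mixed-integer nonlinear program. They bounded the number of routes that mix ship types and gave an exact method without a worst-case running time. This study strengthens both results. Some optimal plan connects ship types, routes, and idle ships in a forest, and no further restriction holds if carbon cost coefficients may depend freely on type and route. Given a bound $N$ on the number of ships per route, a randomized algorithm finds an optimal plan with probability at least 0.99 in $(mN)^{O(m)}|R|\log|R|$ operations, where solving one single-route convex speed problem counts as an operation. The earlier applicable bounds have either $|R|$ in the base of the exponential or an exponent quadratic in $m$. The problem is also shown to be NP-hard for $m=2$, W[1]-hard in $m$, and, with free carbon cost coefficients, NP-hard for $N=2$.

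*Key words:* Fleet deployment; speed optimization; heterogeneous fleet; multiple-choice integer programming; fixed-parameter algorithm

## 1. Introduction

Emission Control Areas (ECAs) and the European Union Emissions Trading System have led liner companies to operate traditional, scrubber-equipped, and alternative-fuel ships side by side. These ships pay different prices for fuel and carbon, so they prefer different speeds. Ships serving one route must nevertheless keep one schedule, and all routes draw on the same limited fleet.

Zhuge et al. (2026) captured these interactions in a mixed-integer nonlinear programming (MINLP) model. Their central structural result, Proposition 4, gives an optimal solution with $m-j$ mixed routes for some $j\ge1$, of which at most $\min\{j-1,m-j\}$ use more than two types. Their exact algorithm enumerates deployments on the mixed routes and applies Benders decomposition to the rest. This leaves open which mixing patterns are really needed and how fast the model can be solved in the worst case.

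This study makes three contributions.

First, it determines the mixing patterns (Propositions 1 and 2). The mixed routes need at most $2(m-1)$ type–route pairs in total, whereas the earlier result allows a number quadratic in $m$.

Second, it gives a randomized algorithm that succeeds with probability at least 0.99 and uses $(mN)^{O(m)}|R|\log|R|$ operations, including single-route speed optimizations, where $N$ bounds the route size (Theorem 1). This is the main result. To the author's knowledge, no published integer programming algorithm yields this bound. The new ingredient is a counting theorem for the states of a pruned dynamic program (Proposition 6).

Third, it shows that neither $m$ nor $N$ alone makes the general model fixed-parameter tractable, under standard complexity assumptions (Proposition 8).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 develops the model properties and the algorithm, Section 5 gives the hardness results, and Section 6 concludes. The appended Electronic Companion (EC) contains the proofs.

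## 2. Literature review

Three lines of research are relevant: fleet deployment with speed optimization, integer programming with few constraints, and multiple-choice integer programming.

Wang and Wang (2016) give a polynomial-time algorithm for speed optimization when routes share ships of one type. Zhen et al. (2020) and Wang et al. (2021) bring green technologies and sulfur regulations into deployment models. Zhuge et al. (2026) treat three or more ship types under both sulfur and carbon regulations, and theirs is the closest work.

For bounded integer programs with $m$ equations and coefficients of size at most $N$, Eisenbrand and Weismantel (2020) obtain the parameter dependence $(mN)^{O(m^2)}$. Chen et al. (2026a) reduce the power of $N$ to $2m+\varepsilon$ for fixed $m$. Jansen and Schumacher, as reported by Chen et al. (2026b), obtain $2^{O_\eta(m\log^2m)}N^{(1+\eta)m}$, also for separable convex costs. These results count every equation. In fleet deployment, the requirement that each route select exactly one deployment adds $|R|$ equations.

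Algorithms for $n$-fold programs accommodate these selection constraints, with an exponent quadratic in $m$ (Knop et al. 2017, Eisenbrand et al. 2018). Rohwedder (2025) obtains a linear exponent with the number of choice groups in the base, and Jansen et al. (2026) extend that line to mixed-integer and multiple knapsack problems. Pawlewicz (2026) treats a single resource and explains why small-weight knapsack techniques do not readily extend to selection constraints.

**Table 1** Worst-case bounds for the deployment problem, given the route costs

| Method | Number of operations | Randomized |
|---|---|---|
| Zhuge et al. (2026) | No bound stated | No |
| Dynamic programming over fleet usage | $(N\lvert R\rvert)^{O(m)}$ | No |
| $n$-fold integer programming | $(mN)^{O(m^2)}\lvert R\rvert^{O(1)}$ | No |
| This study | $(mN)^{O(m)}\lvert R\rvert\log\lvert R\rvert$ | Yes |

Several tools used below come from elsewhere. Proposition 1 applies the extreme-point argument for concave-cost flows (Zangwill 1968). Proposition 3 follows the proximity argument of Eisenbrand and Weismantel (2020), with a pruning step as in Pawlewicz (2026). Proposition 4 is a halving recursion in the spirit of Jansen and Rohwedder (2023) and of Chan's technique used by Chen et al. (2026b). Random orders appear in knapsack algorithms (He and Xu 2024) and in the learning of prices from a sample (Devanur and Hayes 2009). Gaussian weights on lattices are standard (Banaszczyk 1993). The principle of either repairing a fractional move or finding a thin direction also guides Chen et al. (2026a).

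## 3. Model formulation

The model is that of Zhuge et al. (2026), with the following notation.

**Sets**

- $I$: ship types, with $m=|I|\ge2$.
- $R$: routes, each of positive length, with $|R|\ge2$.
- $L_r$: legs of route $r$.

**Parameters**

- $Q_i$, $c_i^{\rm fix}>0$: number and weekly fixed cost of type-$i$ ships, with $Q=(Q_i)_{i\in I}$.
- $c_i^E\ge c_i^N>0$: fuel prices inside and outside ECAs.
- $c_{irl}^{\rm car}\ge0$: carbon cost per unit of fuel.
- $d_{rl}^E$, $d_{rl}^N$: leg distances inside and outside ECAs.
- $a>0$, $b>1$: fuel use per unit distance at speed $v$ is $av^b$.
- $T$, $T_r$, $V^{\max}$: hours per week, port time of route $r$, and maximum speed.

**Decision variables**

- $q_{ir}$: number of type-$i$ ships on route $r$. The vector $q_r=(q_{ir})_{i\in I}$ has *size* $|q_r|=\sum_iq_{ir}$.
- $t_{rl}$: common sailing time of a leg, which type $i$ divides into $t_{irl}^E$ and $t_{irl}^N$.

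Reading terms with zero distance as zero, the model is

$$
\text{[M1]}\quad\min\sum_{r\in R}\sum_{i\in I}q_{ir}\Bigg[c_i^{\rm fix}+\frac{a}{|q_r|}\sum_{l\in L_r}\Bigg((c_i^E+c_{irl}^{\rm car})\frac{(d_{rl}^E)^{b+1}}{(t_{irl}^E)^b}+(c_i^N+c_{irl}^{\rm car})\frac{(d_{rl}^N)^{b+1}}{(t_{irl}^N)^b}\Bigg)\Bigg]\tag{1}
$$

subject to

$$
\sum_{l\in L_r}t_{rl}+T_r=|q_r|T,\quad t_{irl}^E+t_{irl}^N=t_{rl},\quad t_{irl}^E\ge\frac{d_{rl}^E}{V^{\max}},\quad t_{irl}^N\ge\frac{d_{rl}^N}{V^{\max}}\qquad\forall i,r,l,\tag{2}
$$

$$
\sum_{r\in R}q_r\le Q,\qquad q_r\in\mathbb Z_+^m\quad\forall r.\tag{3}
$$

Constraints (2) can be met on route $r$ exactly when

$$
|q_r|\ge q_r^{\min}:=\Big\lceil\Big(T_r+\sum_{l\in L_r}(d_{rl}^E+d_{rl}^N)/V^{\max}\Big)\Big/T\Big\rceil .
$$

Thus [M1] is feasible exactly when $\sum_rq_r^{\min}\le\sum_iQ_i$, which is assumed throughout. Let $g_r(q_r)$ be the least cost of route $r$ for a given $q_r$. Evaluating it is a convex problem in the sailing times of that route.

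Let $N$ be a given integer such that some optimal plan has at most $N$ ships on every route. One valid choice is

$$
N=\max_{r\in R}\Big\lfloor\big(q_r^{\min}\max_ic_i^{\rm fix}+F_r\big)\big/\min_ic_i^{\rm fix}\Big\rfloor,
$$

where $F_r$ is the largest fuel and carbon cost of a round trip at speed $V^{\max}$. Indeed, a route with more ships would become cheaper by keeping only $q_r^{\min}$ of them. Call $q_r\in\mathbb Z_+^m$ *admissible* if $q_r^{\min}\le|q_r|\le N$. Solving [M1] then amounts to solving

$$
\min\Big\{\sum_rg_r(q_r):\ \sum_rq_r\le Q,\ \ q_r\text{ admissible for all }r\Big\}.\tag{4}
$$

An *operation* is an evaluation of some $g_r(q_r)$ with its sailing times, an addition, subtraction, or comparison of costs, or an elementary step on integers, including a random draw.

## 4. Solution method

The method has three parts. Model properties limit the mixed deployments and the number of routes that must be optimized together. A reformulation then gives a multiple-choice model with few distinct options. That model is solved by a pruned dynamic program over a random order of the routes.

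### 4.1. Model properties

#### 4.1.1. Mixing patterns

The *deployment graph* of a plan has nodes $I\cup R\cup\{0\}$. Type $i$ is joined to route $r$ if $q_{ir}>0$, and to node $0$ if some type-$i$ ship is idle. Let $k_r$ and $k_0$ be the degrees of $r$ and $0$.

**Proposition 1.** *For every feasible plan there is a feasible plan with the same route sizes and no greater cost whose deployment graph is a forest. In particular, some optimal plan satisfies*

$$
\sum_{r\in R}(k_r-1)\le m-\max\{1,k_0\}.\tag{5}
$$

*Proof.* Given in EC.1. □

If $m-j$ routes are mixed, (5) gives $j\ge1$ and allows at most $j-1$ of them a third type. It therefore implies Proposition 4 of Zhuge et al. (2026). It is strictly stronger: for $m=4$, for example, it excludes a four-type route together with a two-type route. The next result shows that the forest condition is best possible.

**Proposition 2.** *Take any forest with edges between $I$ and $R\cup\{0\}$ in which no type or route is isolated. It is the deployment graph of the unique optimal plan of some instance of [M1], with carbon cost coefficients chosen separately for each type and route.*

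*Proof.* Given in EC.2. □

#### 4.1.2. Adding one route

Number the routes and fill them greedily to obtain a feasible plan $q^0$ with $|q_r^0|=q_r^{\min}$. Let *problem $k$* be (4) on routes $1,\dots,k$ with fleet $Q-\sum_{r>k}q_r^0$. Let $x$ consist of an optimal plan of problem $k-1$ followed by $q_k^0$. Then $x$ is feasible for problem $k$.

Put $U=(2mN+1)^m$. For each nonzero $d\in\{-N,\dots,N\}^m$, consider the routes $r\le k$ for which $x_r+d$ is admissible. *Retain* the $U$ of them with smallest $g_r(x_r+d)-g_r(x_r)$, or all of them if there are fewer.

**Proposition 3.** *Some optimal plan of problem $k$ differs from $x$ only on retained routes.*

*Proof.* Given in EC.3. □

At most $U(2N+1)^m$ routes are retained. Ordinary dynamic programming on this many routes still has $(mN)^{O(m^2)}$ states, so a further idea is needed.

### 4.2. Model reformulation

Let $O\subseteq\{0,\dots,N\}^m$ be a set of $K\ge2$ *options*. Each of $n$ routes has a nonempty menu $O_r\subseteq O$ with arbitrary real costs $f_r(o)$. An *assignment* selects $x_r\in O_r$ for each route, and its *load* is $\sum_rx_r$. Consider

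$$
\text{[M2]}\quad\min\Big\{\sum_{r=1}^nf_r(x_r):\ \sum_{r=1}^nx_r=Q,\ \ x_r\in O_r\Big\}.
$$

**Corollary 1.** *An instance of (4) with $n'$ routes is solved by taking the best solution of at most $(2mN+1)^{2m}$ instances of [M2], each with $K\le mN+m$ and $n\le(mN+1)n'$.*

*Proof.* By (5), some optimal plan uses at most $m-1$ mixed vectors, with at most $2(m-1)$ nonzero entries in total. Describe each entry by its type, its value, and whether it begins a new vector. This gives at most $(2mN+1)^{2m}$ possible sets of mixed vectors.

For each set, form $O$ by adding the zero vector and the $mN$ single-type vectors. Give each route its admissible options at cost $g_r$. Cap $Q_i$ at $Nn'$, and represent idle ships by $Q_i$ dummy routes that take zero or one type-$i$ ship at no cost. □

The costs $f_r(o)$ may be assumed linearly independent over $\mathbb Q$. To arrange this, add $\epsilon^k$ to the $k$th cost, for a sufficiently small $\epsilon>0$ outside a countable set. Every optimum of the perturbed model is optimal for the original one. The algorithm treats $\epsilon$ symbolically and compares costs lexicographically, with overhead polynomial in $nK$. If [M2] is feasible, it now has a unique optimum, denoted by $z$.

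### 4.3. Sampling-based exact algorithm

The following parameters are all polynomial in $K$ and $\log(n+1)$:

$$
\lambda=\lceil40K\ln(n+1)\rceil,\quad G=K^2+1,\quad\sigma=48K^3G,\quad\rho=32K^9G\lambda,\quad H=4K^2G\rho.\tag{6}
$$

#### 4.3.1. Stable partial assignments

Let $h$ assign options to a subset $S$ of the routes. A *switch* is a pair $(r,o)$ with $r\in S$ and $o\in O_r\setminus\{h_r\}$. Its unit cost is $f_r(o)-f_r(h_r)$. An *exchange* gives each switch an amount $y_{ro}\in[0,2G]$, and it is *balanced* if $\sum y_{ro}(o-h_r)=0$.

Call $h$ *stable* if no balanced integer exchange has negative cost. Since an exchange may use a route many times, stability is stronger than optimality for the load of $h$.

**Proposition 4.** *Stability can be decided in $n^{O(1)}(KN)^{O(m)}$ operations.*

*Proof.* Given in EC.4. □

View each switch as an arc from $h_r$ to $o$. If $h$ is stable, these arcs form no negative cycle. A shortest-path computation therefore gives prices $p_o$ such that $h_r$ minimizes $f_r(o)-p_o$ over $O_r$ for every $r\in S$. Letting every other route also choose a minimizer, by a fixed rule, defines the *completion* $\bar h$.

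Call a full assignment *efficient* if it is cheapest among those that use each option the same number of times. Every completion is efficient, and so is $z$.

#### 4.3.2. Random order and candidates

Order the routes uniformly at random, let $S_j$ consist of the first $j$, and put $J=\lfloor n/\sigma\rfloor$.

**Proposition 5.** *If [M2] is feasible, the following statements hold together with probability at least $1/2$.*

*(i) For every $j$, all efficient $x,x'$, and all options $o\ne o'$, the set $D=\{r:x_r=o,\ x'_r=o'\}$ satisfies*

$$
\Big||D\cap S_j|-\frac jn|D|\Big|\le\sqrt{\lambda|D\cap S_j|}+\lambda.\tag{7}
$$

*(ii) The restriction of $z$ to $S_j$ is stable for every $j\le J$.*

*Proof.* Given in EC.5. □

A *candidate at stage $j\ge1$* is a stable assignment $h$ on $S_j$ whose completion satisfies

$$
\Big\|\sum_{r=1}^n\bar h_r-Q\Big\|_\infty\le NK^2\lambda\,\frac nj.\tag{8}
$$

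The load of $z$ on $S_j$ can fluctuate by order $N\sqrt j$ in each coordinate. The number of candidates nevertheless depends on the number of routes only through $\log(n+1)$.

**Proposition 6.** *If statement (i) of Proposition 5 holds, every stage has at most $W:=600(4NK\rho+1)^m$ candidates.*

*Proof.* Given in EC.6. □

#### 4.3.3. Exact algorithm framework

**Algorithm 1**

*Step 1.* Draw the random order. Start with a list containing only the empty assignment.

*Step 2.* For $j=1,\dots,J$, extend every listed assignment by every option of the $j$th route, and keep only the candidates. Stop without output if more than $W$ remain.

*Step 3.* Put $\delta=2\sigma K^2\lambda$. For each listed $h$, run a dynamic program over all routes. Its state is the accumulated load difference from $\bar h$, restricted to $[-\delta N,\delta N]^m$. Return the cheapest assignment of load $Q$ found, if there is one.

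**Proposition 7.** *Algorithm 1 uses $n^{O(1)}(KN\log(n+1))^{O(m)}$ operations and returns only feasible assignments. If [M2] is feasible, it returns an optimum with probability at least $1/2$.*

*Proof.* Given in EC.7. □

Proposition 7 makes no assumption on the costs. It therefore also covers the generalized assignment problem with $m$ agents and nonnegative integer weights at most $N$, for which $K\le mN+1$.

For [M1], solve problems $1,\dots,|R|$ in turn. Each time, reoptimize the retained routes by Corollary 1 and Algorithm 1.

**Theorem 1.** *Suppose that an integer $N$ is given such that some optimal solution of [M1] has at most $N$ ships on each route. A randomized algorithm using*

$$
(mN)^{O(m)}\,|R|\log|R|
$$

*operations, as defined in Section 3, always returns a feasible solution of [M1]. This solution is optimal with probability at least $0.99$.*

*Proof.* Given in EC.7. □

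The proof uses only one property of $g_r$, namely concavity for fixed size, so limited precision can be accommodated. Suppose that each single-route problem is solved to accuracy $\varepsilon$. Replace $g_r(q_r)$ by the least cost of $q_r$ among all computed schedules of that route and size. This function is again concave for fixed size, and a successful run returns a solution within $|R|\varepsilon$ of the optimum.

## 5. Limits on further improvement

Theorem 1 depends on both $m$ and $N$. The following result shows that neither parameter suffices alone.

**Proposition 8.** *Consider deciding whether the optimal value of [M1] is at most a given integer, with $b=2$.*

*(i) The problem is NP-hard for $m=2$ with data in binary, even without carbon costs.*

*(ii) It is W[1]-hard with parameter $m$, even without carbon costs and with route and fleet sizes in unary.*

*(iii) It is NP-hard for $N=2$ when $m$ is part of the input and carbon cost coefficients may depend freely on type and route.*

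*Proof.* Given in EC.8. □

## 6. Conclusions

This study characterizes the mixing patterns needed in the model of Zhuge et al. (2026). It also solves the model by a randomized algorithm whose operation count is nearly linear in the number of routes and whose exponent is linear in the number of ship types. The guarantee is a worst-case one. The constant in the exponent is large, no numerical experiments were run, and no practical advantage over Benders decomposition is claimed. Whether the same bound can be achieved deterministically is not settled here.

## Electronic Companion

### EC.1. Proof of Proposition 1

Fix the route sizes $n_r$. The sailing times allowed by (2) no longer depend on $q_r$, and for fixed times the cost is linear in $q_r$. As a minimum of linear functions, $g_r$ is concave on $\{q_r\in\mathbb R_+^m:|q_r|=n_r\}$.

The fractional plans with these sizes form a transportation polytope. Its supplies are $Q_i$, and its demands are $n_r$ at route $r$ and $\sum_iQ_i-\sum_rn_r$ at node $0$. The concave total cost attains its minimum at a vertex. Every vertex is integral and has a forest as its support.

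If $k_0=0$, counting the edges on $I\cup R$ gives $\sum_rk_r\le m+|R|-1$. Otherwise $\sum_rk_r+k_0\le m+|R|$. Both cases give (5). □

### EC.2. Proof of Proposition 2

Set $b=2$, $d=V^{\max}T/4$, and $a=T^2/d^3$. A *standard route of size $n_r$* has port time $(n_r-1)T$ and two legs of length $d$. One leg lies wholly inside ECAs and the other wholly outside. Thus $q_r^{\min}=n_r$.

Suppose this route has exactly $n_r$ ships. Let $X$ and $Y$ be their average fuel-plus-carbon prices on the two legs. By Hölder's inequality, its fuel and carbon cost is

$$
\min\Big\{\frac X{s_1^2}+\frac Y{s_2^2}:\ s_1+s_2=1,\ s_1,s_2\ge\tfrac14\Big\}\ \ge\ \big(X^{1/3}+Y^{1/3}\big)^3.\tag{9}
$$

Equality holds if $Y\le X\le27Y$, because $s_1:s_2=X^{1/3}:Y^{1/3}$ is then feasible.

Given the forest, let $Q_i$ be the degree of type $i$, and let route $r$ be standard with $n_r$ equal to its degree. Set all fuel prices to 1. Set $c_{irl}^{\rm car}=0$ if $ir$ is an edge, and $1$ otherwise. Let the fixed cost be $C+1$ for neighbors of node $0$ and $C$ for other types, where $C>\sum_rn_r+8|R|$.

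Placing one ship on each edge is feasible, and it is cheaper than any plan that deploys more than $\sum_rn_r$ ships. Hence optimal plans have sizes $n_r$. Up to a constant, the cost of such a plan is the number of idle ships whose type is not adjacent to $0$, plus $8/n_r$ for each ship on a route $r$ not adjacent to its type.

The optimal plans are therefore those supported on the forest. Removing leaves one at a time shows that a forest supports only one plan with the given supplies and demands. □

### EC.3. Proof of Proposition 3

The Steinitz lemma (Grinberg and Sevast'yanov 1980) states that vectors in $\mathbb R^m$ of norm at most $N$ with sum zero can be ordered so that all partial sums have norm at most $mN$. Apply it to integer vectors in the maximum norm. If there are more than $U$ vectors, two partial sums coincide, and the vectors split into two nonempty parts of sum zero.

Let $x^*$ be an optimal plan of problem $k$ that differs from $x$ on the fewest routes. List the nonzero vectors $x_r^*-x_r$. Append the change in the vector of idle ships, written as signed unit vectors without cancellation. The whole list sums to zero.

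Suppose it has more than $U$ members. Split it, and take a part that does not contain route $k$. This part contains some route, since the unit vectors cannot cancel one another. Applying the part to $x$, or undoing it in $x^*$, keeps every idle count between its values under $x$ and $x^*$. Both resulting plans are therefore feasible.

The first plan leaves route $k$ unchanged, so optimality for problem $k-1$ shows that the part has nonnegative cost. The second plan is then optimal and differs from $x$ on fewer routes, a contradiction. Thus $x^*$ changes at most $U$ routes.

If $x^*$ changes an unretained route by $d$, then $U$ routes were retained for $d$, and at least one of them is unchanged. Transfer the change to that route. The load and the number of changed routes stay the same, and the cost does not rise. Repeating this step proves the claim. □

### EC.4. Proof of Proposition 4

Create $2G$ items for each switch $(r,o)$, each with vector $o-h_r$ and the cost of the switch. The task is to find a cheapest subset with vector sum zero.

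Sort the items by vector and then by cost, and number them consecutively. There are at most $K^2$ distinct vectors. Some optimal subset $B$ takes the cheapest items of each vector, so it is a union of at most $K^2$ intervals, each with a constant vector.

Form a binary tree whose nodes at depth $s$ are the residue classes of item numbers modulo $2^s$. Stop when every class has at most one item. An interval of length $k$ meets such a class in $k/2^s$ items, up to an error of at most 1. Since $B$ sums to zero, its part in any node has sum in $[-K^2N,K^2N]^m$.

At each node, keep a table of least costs indexed by the integer points of this box, computed by combining the tables of its two children. Every finite entry is attained by a subset. By induction, the entry at the sum of the node's part of $B$ is at most the cost of that part. The root entry at zero is therefore optimal. There are $O(nKG)$ nodes, and each needs at most $(2K^2N+1)^{2m}$ combinations. □

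### EC.5. Proof of Proposition 5

**(i)** Distinct assignments have distinct costs. An efficient assignment is thus determined by how often it uses each option, and there are at most $(n+1)^K$ of them.

Fix $j,x,x',o,o'$. Put $d=|D\cap S_j|$, $\mu=j|D|/n$, $\Delta=|d-\mu|$, and $t=\lambda/8$. Bernstein's inequality remains valid for sampling without replacement (Hoeffding 1963, Theorem 4). It gives $\Delta\le\sqrt{2t\mu}+t$, except with probability at most $2e^{-t}$. Using $\mu\le d+\Delta$,

$$
\Delta\le\sqrt{2td}+\sqrt{2t\Delta}+t\le\sqrt{2td}+\Delta/2+2t,
$$

which implies (7). The total failure probability is at most

$$
2nK^2(n+1)^{2K}(n+1)^{-5K}\le4K^28^{-K}\le\tfrac14.
$$

**(ii)** For $o\ne o'$, list the routes with $z_r=o$ and $o'\in O_r$ in increasing order of $f_r(o')-f_r(o)$. Put $B=2GK$. The probability that $S_J$ contains at least $k$ of the first $Bk$ entries of a given list is at most

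$$
\binom{Bk}{k}\sigma^{-k}\le(eB/\sigma)^k\le(8K^2)^{-k}.
$$

Sum over $k\ge1$ and over all lists. With probability at least $3/4$, the $k$th member of $S_J$ in every list has at least $Bk$ predecessors, for every $k$. Assume this event.

Take a balanced integer exchange for $z$ on $S_j$, where $j\le J$. Allow each unit on a switch $(r,o')$ to be matched to any predecessor of $r$ in the list for $(z_r,o')$.

To check Hall's condition, consider $u$ units that leave the same option $o$. At least $u/K$ of them enter a common option, and these involve at least $u/B$ distinct routes of $S_J$. The last of these routes in the list has at least $u$ predecessors. Units that leave different options have disjoint neighborhoods. Hence all units can be matched to distinct routes.

Making each switch on its matched route turns $z$ into a feasible assignment. The change in cost is at most the cost of the exchange. Since $z$ is optimal, the exchange has nonnegative cost. □

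### EC.6. Proof of Proposition 6

The proof refines a partition of the options one block at a time while following a weighted family of candidates. Stability forces most of the family to agree closely across some new cut. When all blocks are singletons, at most one candidate remains, and tracking the weight gives the bound.

**Notation.** Fix a stage $j$ with at least one candidate, and put $S=S_j$. Let $\mathbf 1_o$ be the unit vectors of $\mathbb R^O$, and define the linear map $A$ by $A\mathbf 1_o=o$. For $v\in\mathbb R^O$ and $C\subseteq O$, write $v(C)=\sum_{o\in C}v_o$. Let $\chi(x)\in\mathbb Z^O$ count the uses of each option by a full or partial assignment $x$. Put

$$
\nu(h)=\chi(h)-\tfrac jn\chi(\bar h),\qquad\text{so that}\quad\nu(h)(O)=0.
$$

For candidates $h,h'$ and options $o\ne o'$, let $D=\{r:\bar h_r=o,\ \bar h'_r=o'\}$. Put $d_{oo'}=|D\cap S|$ and $\varepsilon_{oo'}=d_{oo'}-\frac jn|D|$. By (7),

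$$
\nu(h')-\nu(h)=\sum_{o\ne o'}\varepsilon_{oo'}(\mathbf 1_{o'}-\mathbf 1_o),\qquad|\varepsilon_{oo'}|\le\sqrt{\lambda d_{oo'}}+\lambda.\tag{10}
$$

Call $(o,o')$ *heavy* for $(h,h')$ if $d_{oo'}\ge H$, and *light* otherwise. Let $d_C(h,h')$ be the number of $r\in S$ for which exactly one of $h_r,h'_r$ lies in $C$. This distance satisfies the triangle inequality.

By (6), $\sqrt{2K^3H\lambda}=\rho/(2K^2)$ and $K^2\lambda\le\rho/(2K)$. Hence (10) and the Cauchy–Schwarz inequality give

$$
d_C(h,h')\le2K^3H\quad\Longrightarrow\quad|\nu(h')(C)-\nu(h)(C)|\le\rho/K.\tag{11}
$$

The same estimates give

$$
\sum_{\text{light}}|\varepsilon_{oo'}|\le K^2\big(\sqrt{\lambda H}+\lambda\big)\le\rho/K.\tag{12}
$$

**Step 1: consequences of stability.** By linear independence of the costs, every nonzero balanced integer exchange at a candidate has positive cost. In particular, distinct candidates have distinct loads. Otherwise switching from either one to the other would have positive cost.

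The *count change* of an exchange $y$ at $h$ is $\sum y_{ro}(\mathbf 1_o-\mathbf 1_{h_r})$. The exchanges with a prescribed integer count change form a network flow polytope with integral vertices. Therefore:

(S) *A nonzero exchange at a candidate, fractional or not, has positive cost if its count change lies in $\mathbb Z^O\cap\ker A$.*

**Step 2: configurations.** For a partition $\Pi$ of $O$, let $V_\Pi$ be the space of vectors that sum to zero on every block. Let $P_\Pi$ be the orthogonal projection onto $V_\Pi$, and put $\Lambda_\Pi=V_\Pi\cap\mathbb Z^O$.

A *configuration* $(Z,\Pi,c,Y)$ consists of a set $Z$ of candidates, a partition $\Pi$, and vectors $c\in\mathbb R^O$ and $Y\in\mathbb Z^m$. Any two members of $Z$ must choose options from different blocks on at most $2(|\Pi|-1)K^2H$ routes of $S$. Thus (11) applies to every block.

A *marked candidate* is a pair $(h,u)\in Z\times\Lambda_\Pi$ with

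$$
A(\chi(h)+u)=Y,\qquad\|P_\Pi(\nu(h)+u-c)\|_2\le\sqrt K\rho.
$$

Its weight is $\exp\big(-\pi\|P_\Pi(\nu(h)+u-c)\|_2^2/\rho^2\big)$. The *mass* of the configuration is the total weight of its marked candidates.

Any two marked candidates satisfy

$$
\|(\nu(h')+u')-(\nu(h)+u)\|_1\le2K\rho+\rho.\tag{13}
$$

Indeed, the projection of this difference onto $V_\Pi$ has $\ell_1$-norm at most $2K\rho$. The remainder is constant on blocks, and each block sum is at most $\rho/K$ in absolute value by (11).

**Step 3: every group has a light cut.** Suppose that $\Pi$ has a block with at least two options. Take marked candidates $(h^1,u^1),\dots,(h^G,u^G)$, with repetitions allowed. Form a graph on $O$ by joining $o$ and $o'$ whenever $(o,o')$ is heavy for some $(h^k,h^{k'})$.

*Claim: some block of $\Pi$ meets two components of this graph.*

Assume otherwise. Then the graph has an edge, and every $u^k$ sums to zero on every component. Define

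$$
\Gamma^k=\sum_{k'=1}^G\Big[\big(\chi(h^{k'})+u^{k'}\big)-\big(\chi(h^k)+u^k\big)\Big].
$$

These vectors lie in $\mathbb Z^O\cap\ker A$ and sum to zero. It suffices to construct exchanges at $h^1,\dots,h^G$ with count changes $\Gamma^k$, not all zero, whose costs sum to zero. This will contradict (S).

*Initial exchanges.* Consider every ordered pair $(k,k')$ and every $r\in S$ with $h_r^k=o\ne o'=h_r^{k'}$. Add an amount $\beta$ to the switch $(r,o')$ at $h^k$, where

$$
\beta=\begin{cases}1-\varepsilon_{oo'}/d_{oo'}&\text{if }(o,o')\text{ is heavy for }(h^k,h^{k'}),\\1&\text{otherwise.}\end{cases}
$$

Since $H\ge16\lambda$, (10) gives $\frac12\le\beta\le\frac32$. The pair $(k',k)$ adds the same amount to the reverse switch. Hence the costs of the $G$ exchanges sum to zero, and so do their count changes.

The count change still missing at $h^k$ is

$$
v^k=\sum_{k'}\Big[u^{k'}-u^k+\sum_{\text{heavy}}\varepsilon_{oo'}(\mathbf 1_{o'}-\mathbf 1_o)\Big],
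$$

where the inner sum refers to $(h^k,h^{k'})$. Thus $v^k$ sums to zero on every component, and $\sum_kv^k=0$. By (10), each bracket equals

$$
\big(\nu(h^{k'})+u^{k'}\big)-\big(\nu(h^k)+u^k\big)-\sum_{\text{light}}\varepsilon_{oo'}(\mathbf 1_{o'}-\mathbf 1_o).
$$

Therefore (12) and (13) give $\|v^k\|_1\le4KG\rho$.

*Correction.* Choose an oriented spanning forest of the graph. There is a unique representation

$$
v^k=\sum_{e=(o,o')}\gamma_e^k(\mathbf 1_{o'}-\mathbf 1_o)
$$

over its edges. It satisfies $|\gamma_e^k|\le\|v^k\|_1/2\le2KG\rho$, and uniqueness gives $\sum_k\gamma_e^k=0$.

For each forest edge $e=(o,o')$, fix $H$ routes of $S$ on which one member of the group uses $o$ and another uses $o'$. For each such route $r$ and each $k$, modify the exchange at $h^k$ by adding $\gamma_e^k/H$ to the amount on $(r,o')$ and subtracting it from the amount on $(r,o)$. Omit a term whose option equals $h_r^k$.

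For edge $e$, this adds $\gamma_e^k(\mathbf 1_{o'}-\mathbf 1_o)$ to the count change. It adds to the cost $\gamma_e^k$ times the average of $f_r(o')-f_r(o)$ over the chosen routes. That average does not depend on $k$. The count changes are now $\Gamma^k$, and the costs still sum to zero.

Every modified switch initially had amount at least $1/2$, because some member of the group uses its option on that route. Its total modification is at most $(K-1)\cdot2KG\rho/H<1/2$ in absolute value. Thus positive amounts stay positive, and all amounts lie in $[0,2G]$. Some amount is positive because the graph has an edge. This proves the claim.

**Step 4: one cut serves most of the mass.** Let the configuration have mass $M>0$. Draw $G$ marked candidates independently, with probabilities proportional to their weights. By Step 3, some component $C$ splits a block, and $d_C(h^1,h^k)\le K^2H$ for all $k$. Hence some fixed $C\subseteq O$ that splits a block satisfies these inequalities with probability at least $2^{-K}$.

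Condition on the first draw. For some $h^0\in Z$, the set

$$
Z'=\{h\in Z:d_C(h^0,h)\le K^2H\}
$$

carries at least a fraction $(2^{-K})^{1/(G-1)}=2^{-1/K}$ of the mass.

Obtain $\Pi'$ by splitting one block $\alpha$ into the nonempty sets $\alpha_1=\alpha\cap C$ and $\alpha_2=\alpha\setminus C$. Any two members of $Z'$ have $d_C\le2K^2H$. Thus $Z'$ and $\Pi'$ meet the requirement of Step 2.

**Step 5: passing to the finer partition.** Put

$$
\kappa^2=\frac1{|\alpha_1|}+\frac1{|\alpha_2|}=\frac{|\alpha|}{|\alpha_1||\alpha_2|}\le2,\qquad\xi=\frac1\kappa\Big(\frac{\mathbf 1_{\alpha_1}}{|\alpha_1|}-\frac{\mathbf 1_{\alpha_2}}{|\alpha_2|}\Big),
$$

where $\mathbf 1_{\alpha_1}$ and $\mathbf 1_{\alpha_2}$ are indicator vectors. Then $\xi$ is a unit vector, and $V_\Pi$ is the orthogonal sum of $V_{\Pi'}$ and $\mathbb R\xi$.

Take $w=\mathbf 1_{o_1}-\mathbf 1_{o_2}$ with $o_1\in\alpha_1$ and $o_2\in\alpha_2$, so that $\xi\cdot w=\kappa$. Every $u\in\Lambda_\Pi$ is uniquely $\ell w+u'$ with $\ell\in\mathbb Z$ and $u'\in\Lambda_{\Pi'}$.

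If $(h,u)$ is marked and $h\in Z'$, then $(h,u')$ is marked in the configuration $(Z',\Pi',c-\ell w,Y-\ell Aw)$. Its old weight equals its new weight multiplied by

$$
\exp\big(-\pi[\xi\cdot(\nu(h)-c)+\kappa\ell]^2/\rho^2\big).
$$

Applying (11) to $\alpha_1$ and $\alpha_2$ gives $|\xi\cdot(\nu(h)-\nu(h^0))|\le\kappa\rho/K$. The multiplier is therefore at most $\psi(\ell+\theta)$, where

$$
\theta=\frac{\xi\cdot(\nu(h^0)-c)}{\kappa},\qquad\psi(t)=\exp\Big(-\frac{\pi\kappa^2}{\rho^2}\max\{|t|-\rho/K,\,0\}^2\Big).
$$

The function $\psi$ is unimodal with maximum 1, so

$$
\sum_{\ell\in\mathbb Z}\psi(\ell+\theta)\le1+\int_{\mathbb R}\psi=1+\frac{2\rho}K+\frac\rho\kappa\le\frac\rho\kappa\Big(1+\frac5K\Big).
$$

Consequently, for some $\ell$ the new configuration has mass at least

$$
M\cdot\frac{2^{-1/K}\,\kappa}{\rho\,(1+5/K)}.\tag{14}
$$

**Step 6: counting.** Start with the set $Z$ of all candidates and $\Pi=\{O\}$. The lattice $\Lambda_\Pi$ has rank $K-1$ and covolume $\sqrt K$. The function $\exp(-\pi\|v\|_2^2/\rho^2)$ has integral $\rho^{K-1}$ over $V_\Pi$. By Markov's inequality, at least half of this integral lies in $\|v\|_2\le\sqrt K\rho$.

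Average $c$ over a fundamental cell of $\Lambda_\Pi$. For some $c\in V_\Pi$, the masses summed over all $Y$ are at least $|Z|\rho^{K-1}/(2\sqrt K)$.

For a marked candidate,

$$
Y=\tfrac jn\sum_r\bar h_r+A(\nu(h)+u-c)+Ac.
$$

By (8), $\|Y-\frac jnQ-Ac\|_\infty\le NK^2\lambda+NK\rho\le2NK\rho$. Thus at most $W_0=(4NK\rho+1)^m$ values of $Y$ occur, and some initial configuration has mass at least $|Z|\rho^{K-1}/(2\sqrt K\,W_0)$.

Apply Steps 4 and 5 a total of $K-1$ times. Each application divides the product of the block sizes by $\kappa^2$. That product goes from $K$ to 1, so the factors $\kappa$ multiply to $\sqrt K$. By (14), the final mass is at least $|Z|/(4e^5W_0)$, where $Z$ still denotes the initial set.

At the end all blocks are singletons, so $V_\Pi=\{0\}$. The mass then counts candidates with one prescribed load, and by Step 1 it is at most 1. Hence $|Z|\le4e^5W_0\le W$. □

### EC.7. Proofs of Proposition 7 and Theorem 1

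*Proposition 7.* Step 2 of the algorithm performs at most $nKW$ stability tests and completions. Step 3 runs at most $W$ dynamic programs, each with at most $nK(2\delta N+1)^m$ transitions. Proposition 4 and (6) give the stated operation count. Every output has load $Q$.

Assume both statements of Proposition 5. By Proposition 6, the algorithm does not stop early. Let $h$ be the restriction of $z$ to $S_j$, where $1\le j\le J$. It is stable.

The efficient assignments $\bar h$ and $z$ agree on $S_j$. By (7), they differ on at most $K^2\lambda n/j$ routes, which implies (8). By induction on $j$, the restriction of $z$ therefore stays in the list.

If $J\ge1$, then $n/J\le2\sigma$, so the final completion differs from $z$ on at most $\delta$ routes. If $J=0$, the same holds because $n<\sigma$. All accumulated load differences of $z$ thus lie in the range used in Step 3, and $z$ is found. □

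*Theorem 1.* For $k=1,\dots,|R|$, fix the unretained routes at $x$. Solve (4) on the retained routes with the remaining fleet, using Corollary 1. Run Algorithm 1 independently $\lceil\log_2(100|R|)\rceil$ times on each resulting instance. Keep the best plan found, or $x$ if none is better. The plan always remains feasible.

Suppose the plan for problem $k-1$ is optimal. By Propositions 3 and 7, the new plan is optimal except with probability at most $1/(100|R|)$. A union bound over $k$ gives overall success probability at least $0.99$.

Each step has $(mN)^{O(m)}$ instances, with $n\le(mN)^{O(m)}$ and $K\le mN+m$. Since $\log(n+1)=O(m\log(mN))$, each run takes $(mN)^{O(m)}$ operations.

To find the retained routes, keep one balanced search tree for each vector $d$, ordered by $g_r(x_r+d)-g_r(x_r)$. A step adds one route and changes at most $U(2N+1)^m$ routes. Its tree operations therefore cost $(mN)^{O(m)}\log|R|$. Summing over $k$ gives the stated bound. A last evaluation of each $g_r$ supplies the sailing times. □

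### EC.8. Proof of Proposition 8

Use the standard routes of EC.2 with $\sum_iQ_i=\sum_rn_r$, which forces size $n_r$ on route $r$. For $i=1,\dots,m$, set

$$
c_i^{\rm fix}=1,\qquad c_i^E=(2m+i)^3,\qquad c_i^N=(2m-i)^3.
$$

Each type is either *allowed* on a route, with carbon coefficient 0, or not allowed, with coefficient 1.

By (9), a route using a single allowed type has fuel and carbon cost $(4m)^3$. The right side of (9) increases in $Y$ and has derivative at least 1 in $X$. A route using a single type that is not allowed therefore has fuel and carbon cost at least $(4m)^3+1$.

On a mixed route, let $\zeta=2m+i$ for a uniformly chosen ship, and put $\mu=\mathbb E\zeta$. Then

$$
X\ge\mathbb E\zeta^3=\mu^3+\mathbb E\big[(\zeta-\mu)^2(\zeta+2\mu)\big]\ge\mu^3+\operatorname{Var}\zeta\ge\mu^3+n_r^{-2}.
$$

Jensen's inequality gives $Y\ge(4m-\mu)^3$. The fuel and carbon cost is thus at least $(4m)^3+n_r^{-2}$.

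Hence the optimum is at most $\sum_rn_r+|R|(4m)^3$ exactly when every route can be served by a single allowed type. Otherwise it exceeds this threshold by at least $(\max_rn_r)^{-2}$.

**(i)** Allow all types, and take $m=2$ and $Q_1=Q_2=\frac12\sum_rn_r$. This is Partition, which is NP-hard (Karp 1972).

**(ii)** Bin packing with unary sizes is W[1]-hard in the number $m$ of bins (Jansen et al. 2013). Let $B$ be the bin capacity, and assume that the total item size is at most $mB$. Add unit items until the total is $mB$. Use one route per item, set $Q_i=B$, and allow all types.

**(iii)** Satisfiability is NP-hard when each clause has two or three literals and each variable occurs at most three times (Tovey 1984). After eliminating pure literals, each literal occurs at most twice. With $v$ variables, there are then $w\le2v$ clauses.

Create a type with two ships for each literal. For each variable, create a route of size 2 that allows its two literals. For each clause, create a route of size 1 that allows its literals. Add $2v-w$ routes of size 1 that allow all types.

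In a plan that meets the threshold, each variable route takes both ships of one literal. Declare that literal false. Every clause route is then served by a true literal. Conversely, a satisfying assignment gives such a plan, because each true literal is needed by at most two clauses and the added routes absorb the remaining ships. □
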